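\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{{\mathcal E}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\Lop}{{\mathcal L}_\varepsilon}
\newcommand{\Lp}{{\bf L}}
\newcommand{\one}{{\bf 1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Proof of the Sharp Interface Approximation\\
for Controlled Bistable Fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a moving set in the plane, bounded by a $\C^1$ family of simple closed curves
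whose inward speed is at least the speed of an uncontrolled bistable front.
Bressan, Chiri and Salehi proved that such a set is a limit of solutions to a controlled
reaction-diffusion equation. The control effort converges, uniformly in time, to the
boundary integral of the least cost of a traveling profile. We give a short,
self-contained proof, which uses finitely many nearly optimal profiles and no information
about optimal ones. It applies to every $\C^2$ bistable source with three nondegenerate
zeros, without the additional differential inequality used in the original argument.
\end{abstract}

\section{Introduction}
\label{sec:1}

In the pest eradication model of Bressan, Chiri and Salehi \cite{BCS}, a population with
density $u$ is removed at a rate $\alpha u$, where $\alpha=\alpha(t,x)\geq0$ is a control.
On a large scale of space and time, the density obeys
\begin{equation}\label{rd}
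u_t~=~\frac1\ve f(u)+\ve\,\Delta u-\alpha u,\qquad\qquad t\in[0,T],\quad x\in\R^2 .
\end{equation}
The effort spent at time $t$ is $\int\alpha(t,x)\,dx$. Our only hypothesis on the source
is that it is bistable, as in assumption (A2) of \cite{BCS}:
\begin{itemize}
\item[{\bf (A)}] {\it The function $f\in\C^2([0,1])$ has exactly three zeros $0<u^*<1$, and}
\[
f'(0)<0,\qquad f'(u^*)>0,\qquad f'(1)<0 .
\]
\end{itemize}
Without control, a one-dimensional front then travels with a definite speed $c^*$.
Any speed $c\geq c^*$ can be imposed by a control, and we call $E(c)$ the infimum of the
effort required.

The main result of \cite{BCS}, Theorem 7.1, links (\ref{rd}) with a control problem for a
moving set. Suppose that $\Omega(t)$ has a $\C^1$ boundary, with inward normal speed
$\beta\geq c^*$. Then there are controls and solutions of (\ref{rd}) such that, as $\ve\to0$,
\[
u^\ve(t,\cdot)\to\one_{\Omega(t)}\quad\hbox{in }\Lp^1(\R^2),\qquad\qquad
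\int_{\R^2}\alpha^\ve(t,x)\,dx\to\int_{\partial\Omega(t)}E(\beta),
\]
uniformly in $t$. The purpose of this paper is to prove this theorem more simply.

The original proof starts by determining the optimal profiles through Stokes' formula in
the phase plane. This is done under the further assumption, called (A4) in \cite{BCS} and
in force throughout Section 7 there,\footnote{Numbers refer to the arXiv version of
\cite{BCS}. The statement of Theorem 7.1 also lists (A3). That is a condition on a cost
function which does not appear in the theorem.} that
\begin{equation}\label{A4}
(4-2\sqrt3)f'(u)+2uf''(u)~\leq~0\qquad\hbox{for all } u\in[u^*,1].
\end{equation}
The optimal profiles are then perturbed into a family of upper solutions, one for each
speed, and this family is differentiated along the boundary. We replace all of this
analysis by three observations.
\begin{itemize}
\item[(i)] {\it An upper bound on the effort is enough.} An upper solution remains one when
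the control is increased, so any shortfall in the effort can simply be added.
\item[(ii)] {\it Finitely many nearly optimal profiles are enough.} This follows from the
inequality $E(c+h)\leq E(c)+\Lambda h$, obtained by changing one tail of a profile.
\item[(iii)] {\it These profiles need not be related to each other.} We join them by convex
combinations, whose cost is bounded, although possibly far from optimal. The junctions lie
along a slanted grid in space-time. At every time they therefore occupy only a small part
of the boundary.
\end{itemize}
Thus neither the existence of optimal profiles, nor their shape, nor their dependence on the
speed plays any role, and (\ref{A4}) is not needed.

Section~\ref{sec:2} recalls the uncontrolled wave. In Section~\ref{sec:3} we derive two
properties of $E$ directly from its definition. The theorem is stated and proved in
Section~\ref{sec:4}. Apart from elementary analysis, the only results taken from the
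literature are the existence of the uncontrolled wave and the parabolic comparison principle.

Several ingredients are borrowed. From \cite{BCS} we keep the overall scheme: the control is
read off from the residual of an upper solution with an exponential tail, and a lower
solution is kept away from the support of the control. Shifting a bistable profile by a small
constant is an idea of Fife and McLeod \cite{FM}. Composing a profile with a truncated
distance function is standard for the Allen--Cahn equation \cite{AHM,Chen}. So is the patching
of nearly optimal local constructions in $\Gamma$-convergence \cite{Braides}.

Optimal profiles without (\ref{A4}) have been studied in depth by Bianchini and Trifone
\cite{BT1,BT2}, for sources with $\int_0^1f>0$. They prove that $E$ is increasing, Lipschitz
and $\C^1$, which in that case goes well beyond the inequality in (ii). They also point out
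that (\ref{A4}) is restrictive. For example, for $f(u)=u(1-u)(u-u^*)$ with $u^*\leq1/2$, it
fails at $u=u^*$. For large speeds the infimum defining $E$ may not be attained; see \cite{BZ}
and \cite[Remark 2.1]{B}. The limiting problem for moving sets is treated in \cite{BCS2} and
surveyed in \cite{B}.

\section{The uncontrolled wave}
\label{sec:2}

We assume {\bf (A)} from now on. The following result is classical; see
\cite[Chapter 4]{F} and \cite{FM}.

\begin{theorem}\label{t:wave}
There is exactly one speed $c^*\in\R$ for which the problem
\begin{equation}\label{wave}
U_*''+c^*U_*'+f(U_*)=0,\qquad U_*(-\infty)=0,\qquad U_*(+\infty)=1
\end{equation}
has a solution $U_*:\R\to[0,1]$. One has $U_*'>0$, and $U_*',U_*''\to0$ at $\pm\infty$.
\end{theorem}

Extend $f$ to a $\C^1$ function on $\R$, affine on each side of $[0,1]$, and call $\ell$ its
Lipschitz constant. Fix $m\in\,]0,1/2[$ and $\gamma>0$ such that
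\begin{equation}\label{mg}
f'~\leq~-\gamma\qquad\hbox{on}\quad[-m,m]\cup[1-m,1].
\end{equation}
Our lower solution will come from the following inequality of Fife--McLeod type.

\begin{proposition}\label{p:low}
Let $\kappa>0$. For all sufficiently small $\theta>0$,
\begin{equation}\label{FM}
\kappa\,U_*'+f(U_*-\theta)-f(U_*)~\geq~\gamma\theta\qquad\hbox{on }\R .
\end{equation}
\end{proposition}

\noindent{\bf Proof.} Let $\theta\leq m/2$. Where $U_*\leq m$ or $U_*\geq1-m/2$, the
inequality follows from (\ref{mg}). On the remaining bounded interval $U_*'$ has a positive
lower bound, so that $\kappa U_*'\geq(\ell+\gamma)\theta$ for small $\theta$. \qed

\section{The cost of a controlled profile}
\label{sec:3}

We define the cost as in problem (P2) of \cite{BCS}.

\begin{definition}
A {\em controlled profile with speed} $c\geq c^*$ is a pair $(U,\mu)$, where $\mu$ is a
positive bounded measure on $\R$ and $U$ is a monotone increasing distributional solution of
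\begin{equation}\label{prof}
U''+cU'+f(U)=\mu,\qquad U(-\infty)=0,\qquad U(+\infty)=1 .
\end{equation}
Its {\em cost} is $\int_\R U^{-1}d\mu$. The infimum of these costs is denoted by $E(c)$.
\end{definition}

By (\ref{prof}), $U$ is locally Lipschitz and $U'$ has locally bounded variation. In
particular, the one-sided limits $U'(y\pm)$ exist. Moreover, $U'$ is integrable.

\begin{proposition}\label{p:lip}
Set $\Lambda\doteq1+\ln(1/m)$. Then
\begin{equation}\label{lip}
E(c+h)~\leq~E(c)+\Lambda h\qquad\hbox{for all } c\geq c^*,~h\geq0 .
\end{equation}
In particular, $E$ is a locally bounded Borel function on $[c^*,+\infty[$\,.
\end{proposition}

\noindent{\bf Proof.} {\bf 1.} Let $(U,\mu)$ have speed $c$, translated so that $U(0)=m$, and
set $b=c+h$. We shall replace the left half of $U$ by an increasing solution of
\[
W''+bW'+f(W)=0\quad\hbox{on }]-\infty,0],\qquad W(-\infty)=0,\qquad W(0)=m .
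\]
Such a solution is given by the unstable manifold of the saddle point $(W,W')=(0,0)$. Indeed,
as long as $0<W\leq m$ one has $(e^{by}W')'=-e^{by}f(W)>0$, hence $W'$ stays positive. The
value $m$ is reached because $f$ has no zero in $]0,m]$.

\medskip
{\bf 2.} The difference $\psi=W-U$ vanishes at $-\infty$ and at $0$. In between, it satisfies
\begin{equation}\label{psi}
\psi''+b\psi'~=~f(U)-f(W)-\mu-hU'.
\end{equation}
Both $U$ and $W$ take values in $[0,m]$, where $f$ is strictly decreasing. Hence $e^{by}\psi'$
is strictly decreasing on any interval where $\psi<0$, and $\psi$ cannot have a negative
minimum. It follows that $\psi\geq0$, and therefore
\[
f(U)-f(W)\geq0,\qquad\qquad j~\doteq~U'(0-)-W'(0)~=~-\psi'(0-)~\geq~0 .
\]
Since $\psi'$ is integrable, $\psi'(y+)\to0$ along some sequence $y\to-\infty$. Integrating
(\ref{psi}) over $]y,0[$ and passing to the limit along this sequence, we find
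\[
j~\leq~\mu\bigl(]-\infty,0[\bigr)+hm .
\]

{\bf 3.} The function equal to $W$ for $y\leq0$ and to $U$ for $y\geq0$ is a controlled profile
with speed $b$. Its measure is the restriction of $\mu+hU'dy$ to $[0,+\infty[$\,, plus a mass
$j$ at the origin. Since $U\leq m$ on $]-\infty,0[$\,, its cost is
\[
\frac jm+\int_{[0,+\infty[}\frac{d\mu}{U}+h\int_0^{+\infty}\frac{U'}{U}\,dy
~\leq~\int_\R\frac{d\mu}{U}+h+h\ln\frac1m\,.
\]
This proves (\ref{lip}). As $E(c^*)=0$, we get $0\leq E(c)\leq\Lambda(c-c^*)$. Finally,
$E(c)-\Lambda c$ is nonincreasing, hence Borel. \qed

Next, we pass to smooth profiles which are constant outside a bounded interval. For
$0<\theta<1$, let $\V_\theta$ be the convex set of smooth nondecreasing functions on $\R$
that equal $\theta$ near $-\infty$ and $1$ near $+\infty$. The effort needed to make
$V\in\V_\theta$ an upper solution with speed $b$ is
\begin{equation}\label{G}
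G(b,V)~\doteq~\int_\R\frac{[V''+bV'+f(V)]_+}{V}\,dy,\qquad\qquad [s]_+\doteq\max\{s,0\}.
\end{equation}
If $\theta\leq m$, the integrand vanishes on the two half lines where $V$ is constant.

\begin{proposition}\label{p:flat}
Let $c\geq c^*$ and $\eta>0$. For every sufficiently small $\theta>0$ there is $V\in\V_\theta$
such that
\[
G(b,V)~\leq~E(c)+\eta\qquad\hbox{for all } b\leq c .
\]
\end{proposition}

\noindent{\bf Proof.} {\bf 1.} Take a controlled profile $(U,\mu)$ with speed $c$ and cost
less than $E(c)+\eta/3$. Let $I$ be the bounded interval where $m/2\leq U\leq1-m$. Consider any
$\theta\in\,]0,m/2]$ with $2\ell\theta|I|/m<\eta/3$. Since $U'$ is integrable, there is a point
$y_0$ where $U(y_0)<\theta$ and $U'(y_0+)<\theta\eta/3$. Set $s=\theta-U(y_0)\in\,]0,\theta]$ and
\[
Z(y)~\doteq~\begin{cases}\theta&\hbox{if } y\leq y_0,\\
\min\{U(y)+s,\,1\}\quad&\hbox{if } y\geq y_0 .\end{cases}
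\]
Then $Z$ is Lipschitz and nondecreasing, $Z\geq U$, and $Z=1$ near $+\infty$.

Outside $I$, (\ref{mg}) gives $f(U+s)\leq f(U)$ as long as $U+s\leq1$. Moreover $f(\theta)<0$,
and $Z'$ can only jump downward at the point where $Z$ reaches $1$. Writing $\delta_{y_0}$ for
the unit mass at $y_0$, we thus have
\[
Z''+cZ'+f(Z)~\leq~\nu~\doteq~\mu+U'(y_0+)\,\delta_{y_0}+\ell\theta\,\one_I\,dy,
\]
\[
\int_\R\frac{d\nu}{Z}~\leq~\int_\R\frac{d\mu}{U}+\frac{U'(y_0+)}{\theta}
+\frac{2\ell\theta|I|}{m}~<~E(c)+\eta .
\]

{\bf 2.} Let $Z_k=\rho_k*Z\in\V_\theta$, where $\rho_k\geq0$ are standard mollifiers. For
$b\leq c$, since $Z_k'\geq0$,
\[
\bigl[Z_k''+bZ_k'+f(Z_k)\bigr]_+~\leq~\rho_k*\nu+\bigl|f(Z_k)-\rho_k*f(Z)\bigr| .
\]
As $k\to\infty$, the last term tends to zero uniformly, and it vanishes outside a fixed bounded
interval. In addition, $\int(\rho_k*\nu)Z_k^{-1}dy\to\int Z^{-1}d\nu$, because $\nu$ is bounded
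and $1/Z_k$ converges uniformly to the uniformly continuous function $1/Z$. Hence $V=Z_k$ has
the required property for large $k$. \qed

\section{The sharp interface limit}
\label{sec:4}

Let $S=\R/\Z$. Consider a $\C^1$ map $x:[0,T]\times S\to\R^2$ with $x_\xi\neq0$, such that each
$x(t,\cdot)$ is a simple closed curve, oriented counterclockwise. Call $\Omega(t)$ the region
it encloses. With $(p_1,p_2)^\perp=(-p_2,p_1)$, the inward normal speed is
\[
\beta(t,\xi)~\doteq~\frac{\langle x_\xi^\perp,x_t\rangle}{|x_\xi|}\,.
\]
If $\beta\geq c^*$, then by Proposition~\ref{p:lip} the effort
\[
\E(t)~\doteq~\int_SE\bigl(\beta(t,\xi)\bigr)\,|x_\xi(t,\xi)|\,d\xi
\]
is a bounded Borel function of $t$.

We write (\ref{rd}) as $\Lop u=\alpha u$, where
\[
\Lop u~\doteq~\ve\Delta u+\ve^{-1}f(u)-u_t\,.
\]
For bounded measurable $\alpha$ and bounded continuous initial data, this equation has a unique
bounded mild solution $u$, which satisfies it almost everywhere. We use the comparison principle
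in the following form. Let $v$ be smooth, and bounded together with its derivatives up to order
two. If $\Lop v\leq\alpha v$ and $v(0,\cdot)\geq u(0,\cdot)$, then $v\geq u$. The same holds
with all three inequalities reversed. (For $K$ large the map $u\mapsto\ve^{-1}f(u)+(K-\alpha)u$
is increasing, so Picard iteration with the positive kernel of $\partial_t-\ve\Delta+K$
preserves order.)

\begin{theorem}\label{t:main}
Assume {\bf (A)}, and let $\Omega(t)$ be as above, with $\beta\geq c^*$ on $[0,T]\times S$. Then
for all small $\ve>0$ there are a bounded measurable control $\alpha^\ve\geq0$ and a corresponding
solution $u^\ve$ of (\ref{rd}), with values in $[0,1]$, such that
\begin{equation}\label{lim1}
\lim_{\ve\to0}~\sup_{t\in[0,T]}\bigl\|u^\ve(t,\cdot)-\one_{\Omega(t)}\bigr\|_{\Lp^1(\R^2)}~=~0,
\end{equation}
\begin{equation}\label{lim2}
\lim_{\ve\to0}~\sup_{t\in[0,T]}\left|\int_{\R^2}\alpha^\ve(t,x)\,dx-\E(t)\right|~=~0 .
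\end{equation}
\end{theorem}

\noindent{\bf Proof.} Fix $\eta\in\,]0,1]$. For all small $\ve$ we shall make both suprema
smaller than a fixed multiple of $\eta$. Terms written $O(\ve)$ or $o(1)$ refer to $\ve\to0$
with $\eta$ fixed, and are uniform in the other variables.

\medskip
{\bf 1.} {\it Smoothing the boundary.} By assumption,
\[
\Phi[x]~\doteq~\langle x_\xi^\perp,x_t\rangle-c^*|x_\xi|~=~(\beta-c^*)|x_\xi|~\geq~0 .
\]
Take a smooth vector field $p(t,\xi)$ with $\langle x_\xi^\perp,p\rangle\geq1$. For any constant
$K$, as $s\to0$,
\[
\Phi[x+se^{Kt}p]~=~\Phi[x]+se^{Kt}\bigl(K\langle x_\xi^\perp,p\rangle+q\bigr)+O(s^2),
\]
where $q=\langle x_\xi^\perp,p_t\rangle+\langle p_\xi^\perp,x_t\rangle
-c^*\langle x_\xi,p_\xi\rangle/|x_\xi|$. For $K>\max|q|$ and small $s>0$, this is strictly
positive on $[0,T]\times S$. Approximating $x+se^{Kt}p$ in $\C^1$, we get smooth maps $\tilde x$,
arbitrarily close to $x$ in $\C^1$, with $\Phi[\tilde x]>0$.

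If $\tilde x$ is close enough, its curves are still simple. By the homotopy invariance of the
winding number, the regions $\widetilde\Omega(t)$ which they enclose differ from $\Omega(t)$
only within distance $\max|\tilde x-x|$ of $\partial\Omega(t)$. We can thus fix $\tilde x$, with
normal speed $\tilde\beta$, and $\kappa>0$ so that
\begin{equation}\label{sm}
c^*+2\kappa\leq\tilde\beta\leq\beta+\eta,\qquad\|\tilde x-x\|_{\C^1}\leq\eta,\qquad
\bigl\|\one_{\widetilde\Omega(t)}-\one_{\Omega(t)}\bigr\|_{\Lp^1}\leq\eta .
\end{equation}

Let $d(t,\cdot)$ be the signed distance from $\partial\widetilde\Omega(t)$, positive inside, and
let $\xi(t,\cdot)$ be the parameter of the nearest boundary point. For some $r\in\,]0,1]$, these
functions are smooth on a neighborhood of $\{|d|\leq r\}$, and there
\begin{equation}\label{dist}
|\nabla d|=1,\qquad\qquad d_t=-\tilde\beta(t,\xi).
\end{equation}
We truncate $d$ on $\{|d|>r\}$, keeping its sign and the inequality $|d|>r$, so that it becomes
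smooth everywhere and constant outside a compact set.

\medskip
{\bf 2.} {\it Patching finitely many profiles.} The lines $\{N\xi\in\Z\}$ and
$\{N(t+\xi)\in\Z\}$ cut $[0,T]\times S$ into finitely many relatively open cells $Q_i$. Choose
the integer $N$ so large that $\beta$ oscillates by at most $\eta$ on each cell, and set
$c_i=\eta+\sup_{Q_i}\beta$. On $Q_i$ we then have $\tilde\beta\leq c_i$ and
$\beta\leq c_i\leq\beta+2\eta$.

Fix $0<\theta\leq\min\{\eta,m\}$ so small that (\ref{FM}) holds and Proposition~\ref{p:flat}
applies to each speed $c_i$. By (\ref{lip}), the resulting profiles $V_i\in\V_\theta$ satisfy
\begin{equation}\label{cell}
G(\tilde\beta,V_i)~\leq~E(c_i)+\eta~\leq~E(\beta)+(2\Lambda+1)\eta\qquad\hbox{on }Q_i .
\end{equation}
Choose $R>0$ so that all $V_i$ equal $\theta$ for $y\leq-R$ and $1$ for $y\geq R$. The convex
combinations $V$ of the $V_i$ share this property, are bounded in $\C^2$, and satisfy
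$V\geq\theta$. Hence there is a constant $M$ such that $G(\tilde\beta(t,\xi),V)\leq M$ for all of
them and all $(t,\xi)$.

Now take $\sigma\in\,]0,1/2[$ with $4\sigma M\leq\eta$. Let $Q_i'\subset Q_i$ be the set where both
$N\xi$ and $N(t+\xi)$ have distance at least $\sigma$ from $\Z$. These sets are compact and
disjoint, so there are smooth functions $\chi_i\geq0$ on $[0,T]\times S$ with $\sum_i\chi_i=1$
and $\chi_i=1$ on $Q_i'$. Define
\[
V(t,\xi,y)~\doteq~\sum_i\chi_i(t,\xi)\,V_i(y).
\]
For {\it every} $t$, the set of $\xi$ such that $(t,\xi)\notin\bigcup_iQ_i'$ has measure at most
$4\sigma$. We use the bound $M$ on this set and (\ref{cell}) on its complement. Since
$|\tilde x_\xi|\leq|x_\xi|+\eta$ and $E(\beta)$ is nonnegative and bounded, this gives
\begin{equation}\label{patch}
\int_SG\bigl(\tilde\beta(t,\xi),V(t,\xi,\cdot)\bigr)\,|\tilde x_\xi|\,d\xi~\leq~\E(t)+C\eta
\qquad\hbox{for all } t\in[0,T],
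\end{equation}
with $C$ independent of $\eta$.

\medskip
{\bf 3.} {\it The upper solution and the control.} Fix, independently of $\eta$, a smooth function
$\zeta:\R^2\to\,]0,1]$ which equals $1$ within distance $3$ of all the sets $\Omega(t)$, and equals
$e^{-|x|}$ for large $|x|$. Then $\zeta$ is integrable and $\Delta\zeta/\zeta$ is bounded. For
$\ve R<r$, set
\[
v(t,x)~\doteq~\zeta(x)\,V\Bigl(t,\,\xi(t,x),\,\frac{d(t,x)}{\ve}\Bigr),\qquad\qquad
D(t)~\doteq~\{x\,;~|d(t,x)|\leq\ve R\}.
\]
Outside the layer $D(t)$ the value of $\xi$ is irrelevant, so $v$ is defined and smooth
everywhere. Where $d>\ve R$ we have $v=1$ and $\Lop v=0$. Where $d<-\ve R$ we have $v=\theta\zeta$,
and by (\ref{mg})
\[
\Lop v~\leq~\theta\bigl(\ve\Delta\zeta-\ve^{-1}\gamma\zeta\bigr)~\leq~0
\]
for small $\ve$. In the layer, $\zeta=1$. Using the coordinates $\xi$ and $y=d/\ve$, and recalling
(\ref{dist}),
\[
\ve\,\Lop v~=~V_{yy}+\tilde\beta\,V_y+f(V)+O(\ve),\qquad\qquad
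dx~=~\ve\bigl(1+O(\ve)\bigr)|\tilde x_\xi|\,d\xi\,dy .
\]
Since $V\geq\theta$ and $|y|\leq R$, from (\ref{G}) and (\ref{patch}) we obtain
\begin{equation}\label{ub}
\int_{\R^2}\frac{[\Lop v]_+}{v}\,dx~\leq~\E(t)+C\eta+O(\ve)~\leq~\E(t)+(C+1)\eta
\end{equation}
for small $\ve$. We can therefore choose a bounded Borel function $\lambda(t)\geq0$ so that
\begin{equation}\label{alpha}
\alpha~\doteq~\frac{[\Lop v]_+}{v}+\lambda(t)\,\one_{D(t)}\qquad\hbox{satisfies}\qquad
\int_{\R^2}\alpha(t,x)\,dx~=~\E(t)+(C+1)\eta
\end{equation}
for every $t$. This control is bounded and nonnegative, it vanishes outside the layer, and
$\Lop v\leq\alpha v$.

\medskip
{\bf 4.} {\it The lower solution.} Translate the uncontrolled wave so that $U_*(R)=\theta$, and set
\[
w(t,x)~\doteq~U_*\Bigl(\frac{d(t,x)}{\ve}\Bigr)-\theta .
\]
If $w>0$, then $d>\ve R$, so that $v=1$ and $\alpha=0$. Hence $w\leq v$ and $\alpha w\leq0$
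everywhere. By (\ref{wave}),
\[
\ve\,\Lop w~=~\bigl(|\nabla d|^2-1\bigr)U_*''+\bigl(\ve\Delta d-d_t-c^*-\kappa\bigr)U_*'
+\Bigl[\kappa U_*'+f(U_*-\theta)-f(U_*)\Bigr].
\]
The last bracket is at least $\gamma\theta$, by (\ref{FM}). Where $|d|\leq r$, (\ref{sm}) and
(\ref{dist}) show that the first term vanishes and that the second is nonnegative for small $\ve$.
Where $|d|>r$, both are $o(1)$, because $U_*'$ and $U_*''$ vanish at infinity. For small $\ve$ we
thus have $\Lop w\geq0\geq\alpha w$.

\medskip
{\bf 5.} {\it Conclusion.} Let $u$ solve (\ref{rd}) with the control (\ref{alpha}) and with
$u(0,\cdot)=v(0,\cdot)$. Comparison with $0$, $w$ and $v$ yields
\[
\max\{0,w\}~\leq~u~\leq~v~\leq~1 .
\]
Outside $\widetilde\Omega(t)$ this gives $0\leq u\leq\theta\zeta+\one_{D(t)}$. Inside, it gives
$0\leq1-u\leq\theta\zeta+1-U_*(d/\ve)$. The set $\{|d(t,\cdot)|\leq\sqrt\ve\}$ has area $o(1)$ and
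contains $D(t)$ for small $\ve$, while $1-U_*(d/\ve)=o(1)$ where $d>\sqrt\ve$. Recalling (\ref{sm})
and $\theta\leq\eta$, we conclude that
\begin{equation}\label{L1}
\sup_{t\in[0,T]}\bigl\|u(t,\cdot)-\one_{\Omega(t)}\bigr\|_{\Lp^1}
~\leq~\eta+\theta\|\zeta\|_{\Lp^1}+o(1)~\leq~\bigl(2+\|\zeta\|_{\Lp^1}\bigr)\eta
\end{equation}
for small $\ve$.

Finally, choose $\ve_k\downarrow0$ so that the above construction with $\eta=1/k$ is valid for all
$\ve\leq\ve_k$. Use it to define $\alpha^\ve$ and $u^\ve$ for $\ve_{k+1}<\ve\leq\ve_k$. Then
(\ref{L1}) gives (\ref{lim1}), and (\ref{alpha}) gives (\ref{lim2}). \qed

\begin{remark}{\rm
Since both limits are uniform in time, the total costs considered in \cite{BCS} converge as well.
Namely, for every continuous function $\phi$ and all constants $\kappa_1,\kappa_2$, the quantity
\[
\int_0^T\phi\Bigl(\int\alpha^\ve\,dx\Bigr)dt+\kappa_1\int_0^T\!\!\int u^\ve\,dx\,dt
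+\kappa_2\int u^\ve(T,x)\,dx
\]
tends to $\int_0^T\phi(\E(t))\,dt+\kappa_1\int_0^T|\Omega(t)|\,dt+\kappa_2|\Omega(T)|$, where
$|\Omega|$ denotes the area.}
\end{remark}

\begin{remark}{\rm
The term $\lambda(t)$ in (\ref{alpha}) serves only to turn the bound (\ref{ub}) into an equality.
If it is omitted, (\ref{lim1}) still holds, with an effort at most $\E(t)+o(1)$. Like the original
result, Theorem~\ref{t:main} asserts that the effort $\E$ can be attained. It gives no lower bound
for other families of controls, and so it does not identify a $\Gamma$-limit. That question is
discussed in \cite{B,BT1}.}
\end{remark}

\end{document}
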